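# Active Inverse Methods in Convex Stackelberg Games: The Price of Rationality Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an active inverse game, a leader chooses its actions so as to learn the cost of a boundedly rational follower. For continuous follower actions, the guarantees for Fisher-information methods have been asymptotic. For finitely many actions, known finite-time bounds grow polynomially or exponentially with the rationality coefficient $\lambda$. In this paper, we determine the finite-time complexity for convex followers whose cost is linear in $m$ unknown parameters. For $\lambda\ge m$ and bounded costs, the minimax number of interactions needed for accuracy $\varepsilon$ has order $m^2(\log\lambda+\varepsilon^{-2})$, and the minimax regret has order $\min\{T,\,m^2\log\lambda+m\sqrt T\}$. These orders are exact for polynomial features. They hold up to a factor $\log m$ for arbitrary features with a convexity margin. No identifiability, smoothness or strong convexity is assumed. The main tool is a dimension-free moment inequality for log-concave measures. Finally, we exhibit a game in which an active leader needs order $m^2\log\lambda$ interactions and a passive one needs at least order $m^2\lambda$. Exponentially many are needed if the follower in that game is perfectly rational or restricted to two actions.

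## 1 Introduction

Inverse optimal control recovers the objective of one agent from its behavior, and inverse game theory does so for interacting agents. When the learner is itself a player, it can also choose the situations to which the others respond.

Chen, Lei, Mu, Hong and Qi [1] formulated this problem for Stackelberg games with a continuous quantal response. Their leader selects actions by Fisher information, either to learn the follower's cost (*active learning*) or to learn it while controlling its own cost (*active inverse game*). Their guarantees are asymptotic and assume that every single leader action identifies the parameter. They leave the finite-time behavior open.

Finite-time results exist for other response models. Against a perfectly rational follower, Zhao et al. [2] show that learning can take time exponential in the dimension, even for linear costs. For logit followers with finitely many actions, the bound of Wu et al. [3] involves the inverse of the smallest response probability, and the regret bounds of Chen, Wang and Yang [4] contain terms exponential in $\lambda$. The closest finite-time result is due to Bergerault, Kone and Ramponi [5]. They combine maximum likelihood with Fisher design, after a warm-up whose length is exponential in $\lambda$. For Markov games, Zhang [6] obtains the optimal leading regret term, plus a polynomial in $\lambda$ and the game size whose degree depends on the number of follower actions.

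The common obstacle is that Fisher information is local. A nearly rational follower behaves very differently under nearby parameters, so a query designed at a wrong estimate may reveal almost nothing.

In this paper, we show that this obstacle disappears in the continuous model of [1] when the follower's problem is convex. For example, a follower pressed against a constraint stays at a random distance from it, and that distance is inversely proportional to the Lagrange multiplier. Each response therefore measures the multiplier to constant *relative* accuracy, however large $\lambda$ is. The main contributions are as follows.

1. We prove a dimension-free moment inequality for log-concave measures. It implies that the Fisher information at one parameter determines the Hellinger distance to *every* other parameter, up to a constant factor (Theorems 1 and 2).
2. We give an active learning method that predicts the response to all leader actions, with only an additive logarithmic dependence on $\lambda$ (Theorem 3).
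3. We give an active inverse game method with a corresponding regret bound, and prove matching lower bounds for both problems (Theorems 4 and 5).
4. We show that the logarithmic dependence fails for passive leaders and for finite action sets, and that perfect rationality is exponentially harder (Theorem 6).

Our algorithms differ from those of [1], and we make no finite-time claim about the latter.

Section 2 formulates the problem. Sections 3 and 4 treat active learning and the active inverse game. Sections 5 and 6 prove the moment inequality and the lower bounds. Section 7 gives examples, and Section 8 concludes.

*Notation.* We write $u$ and $v$ for the actions $\mathbf u^L$ and $\mathbf u^F$ of [1]. The Euclidean norm is $|\cdot|$, the closed unit ball is $\mathbb B^n$, the $L^p$ norm is $\|\cdot\|_p$, and $\preceq$ is the semidefinite order. The letter $C$ denotes constants that depend only on $\gamma$ or $k$ in Assumption 2, and $c$ denotes positive absolute constants. All functions and selections are taken to be measurable.

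## 2 Problem formulation

### 2.1 Stackelberg games with bounded rationality

The leader announces $u\in U^L\subset\mathbb R^n$. The follower then draws $v\in U^F\subseteq\mathbb R^h$ from the density

$$
p(v\mid u,\theta)=\frac{\exp\{-\lambda J^F(v,u;\theta)\}}{Z(u,\theta)},\qquad \lambda>0,
$$

where $Z$ is the normalizing constant and $\theta$ equals an unknown $\theta_0\in\Theta$. Write $\mathbb E_{u,\theta}$ for expectation under this density. The leader's expected cost and its gap to the Stackelberg equilibrium are

$$
\mathcal J(u\mid\theta)=\mathbb E_{u,\theta}J^L(u,v),\qquad
\Delta(u)=\mathcal J(u\mid\theta_0)-\min_{u'\in U^L}\mathcal J(u'\mid\theta_0).
$$

### 2.2 The finite-time problem

In round $t$, the leader chooses $u_t$ from the past data, possibly at random, and observes $v_t$. Define the Hellinger distance and its supremum over $A\subseteq U^L$ by

$$
H_u(\theta,\theta')^2=1-\int\sqrt{p(v\mid u,\theta)\,p(v\mid u,\theta')}\,dv,\qquad
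d_A(\theta,\theta')=\sup_{u\in A}H_u(\theta,\theta').
$$

Both satisfy the triangle inequality. Active learning asks for an estimate with $d_{U^L}(\hat\theta,\theta_0)\le\varepsilon$, which is meaningful even if $\theta_0$ is not identifiable. The active inverse game asks for small regret $R_T=\mathbb E\sum_{t=1}^T\Delta(u_t)$.

**Assumption 1.** The set $\Theta\subset\mathbb R^m$ is a convex body (compact and convex, with nonempty interior), and $J^F(v,u;\theta)=J_0(v,u)+\theta^\top\phi(v,u)$.

**Assumption 2.** The set $U^F$ is convex with nonempty interior. For all $u\in U^L$ and $\theta\in\Theta$, the function $J^F(\cdot,u;\theta)$ is finite and convex, and $Z(u,\theta)<\infty$. In addition, one of the following holds for all $u$.

- **(a)** *Convexity margin.* For a fixed $\gamma\in(0,\frac12]$, the cost is also convex at $\theta+\gamma(\theta-\theta')$ for all $\theta,\theta'\in\Theta$.
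- **(b)** *Polynomial features.* The components of $\phi(\cdot,u)$ are polynomials of degree at most $k$.

We put $\ell=1$ if (b) holds, and $\ell=1+\log m$ otherwise.

The score, the Fisher information and its seminorm are

$$
\dot\Phi(v;u,\theta)=-\lambda(\phi-\mathbb E_{u,\theta}\phi),\quad
\mathcal F(u\mid\theta)=\mathbb E_{u,\theta}\dot\Phi\dot\Phi^\top,\quad
\|a\|_{u,\theta}^2=a^\top\mathcal F(u\mid\theta)a .
$$

The *Fisher diameter* of $S\subseteq\Theta$ over $A\subseteq U^L$ is

$$
D(S,A)=\sup_{u\in A}\ \sup_{\theta,\theta'\in S}\|\theta'-\theta\|_{u,\theta}.
$$

**Assumption 3.** The set $U^L$ is compact, $\mathcal F$ and $\mathcal J$ are finite and continuous in $u$, and $\mathbb E_{u,\theta}[(J^L)^2]\le1$ for all $u,\theta$. Moreover, $D(\Theta,U^L)\le\Lambda$ for some $\Lambda\ge2$.

The leader knows everything except $\theta_0$. If $|J^F|\le1$ and $\lambda\ge1$, one can take $\Lambda=2\lambda$. Our bounds depend on $\lambda$, $n$ and $h$ only through $\Lambda$. Factoring $p-p'=(\sqrt p+\sqrt{p'})(\sqrt p-\sqrt{p'})$ and applying Cauchy–Schwarz gives

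$$
|\mathcal J(u\mid\theta)-\mathcal J(u\mid\theta')|\le3H_u(\theta,\theta'). \tag{1}
$$

## 3 Active learning for convex Stackelberg games

In this section, the leader disregards its own cost.

### 3.1 Fisher information at finite distance

**Theorem 1 (Moment inequality).** *Let $\Omega\subseteq\mathbb R^h$ be convex with nonempty interior. Consider a probability density on $\Omega$ proportional to $e^{-V}$. If $V+g$ and $V-g$ are finite convex functions, then*

$$
\|g\|_4^2\le65\,\|g\|_2\,(1+\|g\|_2).
$$

**Proof outline.** The full proof is in Section 5.

*Step 1:* In one dimension, $g$ becomes Lipschitz when the measure is transported to the two-sided exponential law. The Poincaré inequality then bounds its fourth moment.

*Step 2:* The hypothesis is preserved by localization, which extends the bound to every dimension. ∎

Moment comparison for affine $g$ underlies the self-concordance of the entropic barrier of Bubeck and Eldan [7]. Self-concordance of one-dimensional exponential families is studied in [8]. For polynomials $g$ of degree at most $k$, Carbery and Wright [9, Theorem 7] show that

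$$
\|g\|_4\le B_k\|g\|_2 \tag{2}
$$

under every log-concave probability measure, with $B_k$ depending only on $k$. Theorem 1 needs no algebraic structure, and we know of no earlier statement of it.

We will use the following facts along segments. Fix $u$ and $\theta,\theta'\in\Theta$, and for $s\in[0,1]$ set

$$
a=\theta'-\theta,\quad g=\lambda a^\top\phi(\cdot,u),\quad
\psi(s)=\log Z(u,\theta+sa),\quad \sigma(s)=\|a\|_{u,\theta+sa}.
$$

Let $\mathbb E_s$ be expectation at $\theta+sa$, and let a bar denote centering under $\mathbb E_s$. On $(0,1)$ we have $\psi''=\sigma^2$ and $(\sigma^2)'=-\mathbb E_s\bar g^3$. The first two moments of $\phi$ are continuous on $[0,1]$ by dominated convergence, because $e^{-sg}\le1+e^{-g}$. For $\rho\in[0,1]$, Taylor's formula gives

$$
\log\frac{p(v\mid u,\theta+\rho a)}{p(v\mid u,\theta)}
=\rho\,a^\top\dot\Phi(v;u,\theta)-\int_0^\rho(\rho-s)\sigma(s)^2ds. \tag{3}
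$$

If $u\in A$ and $\theta,\theta'$ lie in a convex set $S$, the triangle inequality gives

$$
\sigma(s)\le2D(S,A). \tag{4}
$$

**Theorem 2 (Fisher information determines distance).** *Under Assumptions 1–3, for all $u\in U^L$ and $\theta,\theta'\in\Theta$,*

$$
K^{-1}\min\{1,\|\theta'-\theta\|_{u,\theta}\}\le H_u(\theta,\theta')\le K\min\{1,\|\theta'-\theta\|_{u,\theta}\},
$$

*where $K=8\gamma^{-65}$ in case (a) and $K=8e^{B_k^2/2}$ in case (b).*

**Proof.** We first show that, under $\mathbb E_s$,

$$
\|\bar g\|_4^2\le M(s)\,\sigma(s)(1+\sigma(s)).
$$

In case (b), this follows from (2) with $M=B_k^2$. In case (a), let $\gamma_s=\gamma+\min\{s,1-s\}\le1$. The functions $\lambda J^F(\cdot,u;\theta+sa)\pm\gamma_s\bar g$ are convex. Theorem 1 applied to $\gamma_s\bar g$ gives the claim with $M(s)=65/\gamma_s$. In both cases $\frac12\int_0^1M(s)\,ds\le\log\kappa$, where $\kappa=K/8$.

If $g$ is almost everywhere constant, the theorem is trivial. Otherwise $\sigma>0$ on $[0,1]$. By Cauchy–Schwarz,

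$$
|2\sigma\sigma'|=|\mathbb E_s\bar g^3|\le M\sigma^2(1+\sigma).
$$

Thus $y=\sigma/(1+\sigma)$ satisfies $|(\log y)'|\le M/2$. Writing $y_0=y(0)$, we obtain $y_0/\kappa\le y(s)\le\kappa y_0$ on the whole segment.

Now $H_u(\theta,\theta')^2=1-e^{-b}$, where

$$
b=\tfrac12\psi(0)+\tfrac12\psi(1)-\psi(\tfrac12)=\tfrac12\int_0^1\min\{s,1-s\}\,\sigma(s)^2ds .
$$

Since $\sigma\ge y$, we have $b\ge y_0^2/(8\kappa^2)$, and hence $H_u\ge y_0/(4\kappa)$.

If $\kappa y_0\le\frac12$, then $\sigma\le2\kappa y_0$, so $H_u\le\sqrt b\le2\kappa y_0$. Otherwise $H_u\le1\le2\kappa y_0$. The theorem follows from $\frac12\min\{1,\sigma(0)\}\le y_0\le\min\{1,\sigma(0)\}$. ∎

### 3.2 Query strategy based on Fisher information

We use randomized D-optimal designs, through the following form of the Kiefer–Wolfowitz theorem [10].

**Lemma 1.** *For nonempty compact $A\subseteq U^L$ and $\theta\in\Theta$, there is a probability measure $\xi(A,\theta)$ on $A$, with at most $2m^2$ atoms, such that*

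$$
\mathcal F(u\mid\theta)\preceq m\int\mathcal F(u'\mid\theta)\,\xi(A,\theta)(du')\qquad\text{for all }u\in A.
$$

**Proof.** Work on the sum of the ranges of the matrices $\mathcal F(u\mid\theta)$, which we may assume is nonzero. Let $G$ maximize the determinant over their convex hull. Differentiating toward $\mathcal F(u\mid\theta)$ gives $\operatorname{tr}(G^{-1}\mathcal F(u\mid\theta))\le m$, so $\mathcal F(u\mid\theta)\preceq mG$. Carathéodory's theorem bounds the number of atoms representing $G$. ∎

Our basic routine evaluates this design at the mean of a tempered posterior.

> **Algorithm 1: D-optimal queries at the posterior mean**
>
> **Require:** a convex body $S\subseteq\Theta$, a compact set $A\subseteq U^L$, a length $N$.
>
> For $t=1,\dots,N$:
> 1. Let $\nu_t$ be the law on $S$ with density proportional to $\prod_{i<t}p(v_i\mid u_i,\theta)^{1/2}$, and let $\mu_t$ be its mean.
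> 2. Draw $u_t\sim\xi_t=\xi(A,\mu_t)$ and observe $v_t$.
>
> **Return** a point $\hat\theta\in\{\mu_1,\dots,\mu_N\}$ minimizing $\sum_td_A(\hat\theta,\mu_t)^2$.

The analysis combines Theorem 2 with two known tools. The first is the Hellinger martingale argument for tempered posteriors [11]. The second is Grünbaum's inequality, familiar from center-of-gravity methods: a log-concave distribution gives mass at least $1/e$ to every closed half-space containing its mean [12, Lemma 5.12].

**Proposition 1.** *Suppose $\theta_0\in S$, $D(S,A)\le D$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
d_A(\hat\theta,\theta_0)^2\le\frac{100K^8m^2}{N}\log\frac{2+ND^2}{\delta}. \tag{5}
$$

*In particular, any accuracy $\varepsilon\le\min\{1,D\}$ is reached with $N\le Cm^2\varepsilon^{-2}\log\big(2mD/(\varepsilon\delta)\big)$.*

**Proof.** Define $e_t=\iint H_u(\theta,\theta_0)^2\,\nu_t(d\theta)\,\xi_t(du)$.

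*Step 1: a wrong estimate produces an informative query.* The log-likelihood is concave, so $\nu_t$ is log-concave. Fix $u$. The convex function $\theta\mapsto\|\theta-\theta_0\|_{u,\theta_0}$ is at least its value at $\mu_t$ on some half-space containing $\mu_t$. Grünbaum's inequality and two uses of Theorem 2 give

$$
\int H_u(\theta,\theta_0)^2\,\nu_t(d\theta)\ge\frac{H_u(\mu_t,\theta_0)^2}{eK^4}.
$$

Next let $x_u=\|\theta_0-\mu_t\|_{u,\mu_t}^2$ and $x^*=\max_{u\in A}x_u$. If $x^*>0$, then $\min\{1,x_u\}\ge(x_u/x^*)\min\{1,x^*\}$. Lemma 1 therefore gives

$$
\int\min\{1,x_u\}\,\xi_t(du)\ge\frac{\min\{1,x^*\}}{m},
$$

which also holds when $x^*=0$. Two more uses of Theorem 2, now based at $\mu_t$, yield

$$
e_t\ge\frac{d_A(\mu_t,\theta_0)^2}{eK^8m}. \tag{6}
$$

*Step 2: the total information is logarithmic.* Let

$$
W_t=\int\prod_{i\le t}\left(\frac{p(v_i\mid u_i,\theta)}{p(v_i\mid u_i,\theta_0)}\right)^{1/2}\nu_1(d\theta).
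$$

Given the first $t-1$ rounds, $W_t$ has expectation $(1-e_t)W_{t-1}$. Hence $W_t\exp(\sum_{i\le t}e_i)$ is a nonnegative supermartingale starting at $1$. By Markov's inequality, with probability at least $1-\delta/2$,

$$
\sum_{t\le N}e_t\le\log(2/\delta)-\log W_N .
$$

To bound $W_N$ from below, restrict its integral to $\theta_0+\rho(S-\theta_0)\subseteq S$, which has $\nu_1$-mass $\rho^m$. Equations (3), (4) and Jensen's inequality give

$$
\log W_N\ge m\log\rho+\frac\rho2Y-N\rho^2D^2,\qquad
Y=\sum_{t\le N}(\mu_1-\theta_0)^\top\dot\Phi(v_t;u_t,\theta_0).
$$

The terms of $Y$ are martingale differences with variance at most $D^2$. By Chebyshev's inequality, $|Y|\le D\sqrt{2N/\delta}$ with probability at least $1-\delta/2$. On this event, the choice $\rho^{-1}=1+D\sqrt{2N/\delta}$ gives $\log W_N\ge m\log\rho-1$. Thus, with probability at least $1-\delta$,

$$
\sum_{t\le N}e_t\le4m\log\frac{2+ND^2}{\delta}. \tag{7}
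$$

*Step 3: selection.* Let $r(\theta)^2=N^{-1}\sum_td_A(\theta,\mu_t)^2$. Some $\mu_t$ is within $r(\theta_0)$ of $\theta_0$. Minkowski's inequality then gives $r(\hat\theta)\le2r(\theta_0)$, and so

$$
d_A(\hat\theta,\theta_0)\le r(\hat\theta)+r(\theta_0)\le3r(\theta_0).
$$

Combining this with (6), (7) and $36e<100$ proves (5).

For the last assertion, put $x=2mD/(\varepsilon\delta)\ge2$ and $N=\lceil C_0m^2\varepsilon^{-2}\log x\rceil$ with $C_0\ge2$. Then $(2+ND^2)/\delta\le2C_0x^3$. The right side of (5) is therefore at most $\varepsilon^2$ once $C_0$ is large enough in terms of $K$. ∎

For polynomial features, a fixed design suffices once the Fisher diameter is bounded. This saves a factor $\log m$.

**Lemma 2.** *Suppose (b) holds, and let $S\subseteq\Theta$ be a convex body with $D(S,A)\le D\le1$.*

1. *For $u\in A$ and $\theta,\theta'\in S$, we have $\mathcal F(u\mid\theta')\preceq e^{2B_k^2D}\mathcal F(u\mid\theta)$.*
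2. *Suppose $\theta_0\in S$ and $\varepsilon,\delta\in(0,1)$. Then $Cm^2\varepsilon^{-2}\log(2/\delta)$ queries in $A$ suffice to find $\hat\theta\in S$ with $d_A(\hat\theta,\theta_0)\le\varepsilon$ with probability at least $1-\delta$.*

**Proof.** (1) Let $f=\lambda b^\top\phi(\cdot,u)$ with $b\in\mathbb R^m$. Along the segment from $\theta$ to $\theta'$, (2) and (4) give

$$
\Big|\frac{d}{ds}\mathbb E_s\bar f^2\Big|=|\mathbb E_s\bar g\bar f^2|\le2DB_k^2\,\mathbb E_s\bar f^2 .
$$

Integrating proves the claim.

(2) Put $L=e^{2B_k^2}$, fix $\mu\in S$, and let $\xi=\xi(A,\mu)$. Play each atom $u$ of $\xi$ exactly $\lceil N\xi(u)\rceil$ times, which takes at most $N+2m^2$ rounds. Let $\tilde\theta$ maximize the likelihood over $S$, and set

$$
a=\tilde\theta-\theta_0,\qquad G=\sum_t\mathcal F(u_t\mid\mu),\qquad \zeta=\sum_t\dot\Phi(v_t;u_t,\theta_0).
$$

By (3) and part (1), $0\le a^\top\zeta-a^\top Ga/(2L)$. The vector $\zeta$ has mean zero and covariance at most $LG$, so it lies in the range of $G$ almost surely. With $G^+$ the pseudoinverse, it follows that

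$$
\mathbb E\,a^\top Ga\le4L^2\,\mathbb E\,\zeta^\top G^+\zeta\le4L^3m .
$$

Theorem 2, part (1) and Lemma 1 give $d_A(\tilde\theta,\theta_0)^2\le K^2Lm\,a^\top Ga/N$. Hence $N=Cm^2/\varepsilon^2$ gives error at most $\varepsilon/3$ with probability at least $3/4$.

We boost the confidence in the standard way. Repeat the experiment $\lceil8\log(1/\delta)\rceil$ times. Return an estimate that lies within $2\varepsilon/3$ of more than half of the estimates, or any estimate if there is none. By Hoeffding's inequality, with probability at least $1-\delta$ more than half have error at most $\varepsilon/3$. In that case the required estimate exists and has error at most $\varepsilon$. ∎

### 3.3 Sample complexity

We now run the routine in phases on shrinking parameter sets.

> **Algorithm 2: Active learning**
>
> **Require:** a last phase $q\ge0$ and $\delta\in(0,1]$.
>
> Set $\varepsilon_j=2^{-j}/(4K^3)$, $\delta_j=4^{j-q-1}\delta$, $D_0=\Lambda$, and $D_j=2^{-j}$ for $j\ge1$. Start from $S_0=\Theta$ and $A_0=U^L$.
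>
> For $j=0,\dots,q$:
> 1. Obtain $\hat\theta_j$ from Algorithm 1 on $(S_j,A_j)$, with the length given by Proposition 1 for $(D_j,\varepsilon_j,\delta_j)$. If (b) holds and $j\ge1$, use Lemma 2(2) instead.
> 2. Set $S_{j+1}=\{\theta\in\Theta:\max_{u\in A_j}\|\theta-\hat\theta_j\|_{u,\hat\theta_j}\le K\varepsilon_j\}$.
> 3. Set $A_{j+1}=A_j$.
>
> **Return** $\hat\theta=\hat\theta_q$.

Phase $j$ *succeeds* if $d_{A_j}(\hat\theta_j,\theta_0)\le\varepsilon_j$. Let $\tau$ be the first phase that does not succeed, with $\tau=q+1$ if there is none.

**Lemma 3.** *For $0\le j\le q$ we have $\mathbb P(\tau=j)\le\delta_j$, and the length $N_j$ of phase $j$ satisfies*

$$
N_j\le Cm^2\Big[\mathbf 1_{\{j=0\}}\log(m\Lambda)+4^j\big(\ell+\log(1/\delta)+q-j\big)\Big]. \tag{8}
$$

*This remains true if step 3 selects any nonempty compact $A_{j+1}\subseteq A_j$ from the past data.*

**Proof.** The set $S_{j+1}$ is closed and convex. It contains $\hat\theta_j+(K\varepsilon_j/\Lambda)(\Theta-\hat\theta_j)$, so it is a convex body.

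By Theorem 2, any two of its points are within $d_{A_j}$-distance $2K^2\varepsilon_j$. Since $2K^3\varepsilon_j=D_{j+1}<1$, Theorem 2 then gives $D(S_{j+1},A_j)\le D_{j+1}$. If phase $j$ succeeds, Theorem 2 also gives $\theta_0\in S_{j+1}$.

Thus, on $\{\tau\ge j\}$, Proposition 1 or Lemma 2 applies to phase $j$ conditionally on the past. This proves $\mathbb P(\tau=j)\le\delta_j$. The lengths stated there give (8), because $D_j/\varepsilon_j=4K^3$ for $j\ge1$. ∎

**Theorem 3 (Sample complexity of Alg. 2).** *Let Assumptions 1–3 hold and let $\varepsilon,\delta\in(0,1)$. Take the least $q\ge0$ with $\varepsilon_q\le\varepsilon$. Algorithm 2 uses at most*

$$
Cm^2\left(\log(m\Lambda)+\frac{\ell+\log(1/\delta)}{\varepsilon^2}\right)
$$

*rounds. With probability at least $1-\delta$, it returns $\hat\theta$ with $d_{U^L}(\hat\theta,\theta_0)\le\varepsilon$, and every minimizer $\hat u$ of $\mathcal J(\cdot\mid\hat\theta)$ has $\Delta(\hat u)\le6\varepsilon$.*

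**Proof.** All phases succeed with probability at least $1-\sum_j\delta_j\ge1-\delta$. Summing (8) and using $2^q\le1/\varepsilon$ bounds the number of rounds. The last statement follows from (1). ∎

For polynomial features we also obtain a finite-time counterpart of the convergence of queries in [1].

**Corollary 1.** *Suppose (b) holds and all phases in Theorem 3 succeed. Then, for all $u\in U^L$,*

$$
e^{-C\varepsilon}\mathcal F(u\mid\theta_0)\preceq\mathcal F(u\mid\hat\theta)\preceq e^{C\varepsilon}\mathcal F(u\mid\theta_0).
$$

*Consequently, a query or design that maximizes $\operatorname{tr}\mathcal F$, $(\det\mathcal F)^{1/m}$ or the least eigenvalue at $\hat\theta$ attains, at $\theta_0$, at least $e^{-2C\varepsilon}$ times the optimum.*

**Proof.** Both $\hat\theta$ and $\theta_0$ lie in $S_{q+1}$, whose Fisher diameter is at most $2K^3\varepsilon$. Apply Lemma 2(1). The three criteria are monotone and homogeneous of degree one. ∎

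## 4 Active inverse game for convex Stackelberg games

We now charge the leader for its actions.

### 4.1 Balance between exploitation and exploration

The leader explores only among actions that may still be nearly optimal. This is the phased elimination scheme of linear bandits [13, Chapter 22].

> **Algorithm 3: Active inverse game**
>
> **Require:** the horizon $T$.
>
> Run Algorithm 2 with $\delta=1$ and the least $q\ge0$ such that $4^qm^2\ell\ge T$. Replace step 3 by
> $$A_{j+1}=\Big\{u\in A_j:\ \mathcal J(u\mid\hat\theta_j)\le\min_{u'\in A_j}\mathcal J(u'\mid\hat\theta_j)+6\varepsilon_j\Big\}.$$
> Stop at round $T$. If rounds remain after phase $q$, play any action in $A_{q+1}$.

**Theorem 4 (Regret of Alg. 3).** *Under Assumptions 1–3, for every $T\ge1$ and $\theta_0\in\Theta$,*

$$
R_T\le C\min\big\{T,\ m^2\log(m\Lambda)+m\sqrt{\ell T}\big\}.
$$

**Proof.** We always have $\Delta\le2$, so $R_T\le2T$. This also settles the case $q=0$, in which $T\le m\sqrt{\ell T}$. Assume $q\ge1$.

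Suppose phases $0,\dots,j$ succeed. By (1) and induction, $A_{j+1}$ contains a Stackelberg equilibrium action, and $\Delta\le12\varepsilon_j\le2^{-j}$ on $A_{j+1}$. The action sets are nested, so $\Delta\le2^{1-\min\{j,\tau\}}$ on $A_j$ for $0\le j\le q+1$. Hence

$$
\sum_{t\le T}\Delta(u_t)\le\sum_{j=0}^q2^{1-j}N_j+2^{1-\tau}T .
$$

By Lemma 3,

$$
\mathbb E\,2^{-\tau}\le2^{-q-1}+\sum_{j=0}^q2^{-j}4^{j-q-1}\le2^{-q}.
$$

Together with (8), this gives

$$
R_T\le Cm^2\log(m\Lambda)+Cm^2\ell\,2^q+2^{1-q}T .
$$

The theorem follows because $1\le2^qm\sqrt{\ell/T}\le2$. ∎

### 4.2 Optimality and the value of being active

For $m\ge4$ and $\lambda\ge1$, consider two games. Both have $U^F=[0,1]$ and $J^L=1-v$.

- **Game $G_1$:** $n=m-1$, $U^L=\mathbb B^n$, $\theta=(z,w)\in\Theta=\mathbb B^n\times[-1,1]$, and $J^F=v\,(|u|^2-2u^\top z+w)$.
- **Game $G_2$:** $U^L=\{-1,1\}^m$, $\Theta=[-1,1]^m$, and $J^F=-v\,u^\top\theta/m$.

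Both satisfy Assumptions 1–3 with $\Lambda=3\lambda$. They satisfy (a) with $\gamma=\frac12$ and (b) with $k=1$.

**Theorem 5 (Lower bounds).**

1. *Let $\varepsilon\le1/200$. In one of the two games, any $N$-round strategy that returns an action with gap at most $\varepsilon$, with probability at least $3/4$ for every $\theta_0$, has*
$$N\ge cm^2(\log\Lambda+\varepsilon^{-2}).$$
2. *Let $T\ge1$. In one of the two games, every strategy has*
$$\sup_{\theta_0}R_T\ge c\min\{T,\ m^2\log\Lambda+m\sqrt T\}.$$

Suppose $\Lambda\ge m$ and the confidence level is fixed. Then Theorems 3 and 4 are minimax optimal up to constants in case (b). In case (a), the term containing $\Lambda$ is optimal, and the other term is optimal up to a factor $\ell$ for the sample complexity and $\sqrt\ell$ for the regret.

By Theorem 3, an active leader finds an action with gap below $1/4$ in $G_1$ within $Cm^2\log(m\lambda)$ rounds, with probability at least $3/4$. Each of the following changes destroys this guarantee.

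**Theorem 6 (Separations).** *In each case below, for every $N$-round strategy there is a $\theta_0$ at which the returned action has gap at least $1/4$ with probability at least $1/2$.*

1. *Passive leader: the game is $G_1$, the queries are chosen before any response is seen, $\lambda\ge1440$, and $N\le10^{-5}m^2\lambda$.*
2. *Perfect rationality: the follower in $G_1$ plays a best response, and $N+1\le2^{m-3}$.*
3. *Finite action set: the follower in $G_1$ plays the logit response on $\{0,1\}$, and $N+1\le\frac14\min\{2^{m-1},e^{\lambda/8}\}$.*
4. *Convexity without (a) or (b): $G_1$ is modified to*
$$J^F=(v-\tfrac12)_+(|u|^2-2u^\top z+w),\quad \Theta=\{|z|^2\le w\le1\},\quad J^L=\mathbf 1_{\{v\le1/2\}},$$
*and $N+1\le\frac14\min\{2^{m-1},\lambda/8\}$.*

Both theorems are proved in Section 6. Parts 2–4 use the familiar hidden-region argument, as in [2]. They show that the known hardness appears in small variants of a game that Theorem 3 solves quickly.

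## 5 Proof of the moment inequality

### 5.1 Dimension one

Let $f\propto e^{-V}$ be the density on an open interval, and let $\Psi$ be its distribution function. Put $\sigma=\|g\|_2$, which we may assume is finite. The function $V$ is convex, and $g$ is a difference of convex functions. All derivatives below are right derivatives.

The function $I=f\circ\Psi^{-1}$ is positive on $(0,1)$. It is concave, because $I'=-V'\circ\Psi^{-1}$. Rescale the line so that $I(\frac12)=\frac12$, and define

$$
r(x)=\frac{f(x)}{\min\{\Psi(x),1-\Psi(x)\}} .
$$

Concavity and positivity give

$$
I(t)+I(1-t)\le1,\qquad I(t)\ge\min\{t,1-t\},\qquad -\frac{I(t)}{1-t}\le I'(t)\le\frac{I(t)}t .
$$

In terms of $x$, these imply

$$
f\le1,\qquad r\ge1,\qquad |V'|\le r. \tag{9}
$$

The sets $\{\frac18\le\Psi\le\frac38\}$ and $\{\frac58\le\Psi\le\frac78\}$ each have mass $\frac14$. They therefore contain points $x_1$ and $x_2$, respectively, with $|g(x_i)|\le2\sigma$. By (9), $x_2-x_1\ge\frac14$, and $|V'|\le8$ on $[x_1,x_2]$. The average of $g'$ over $[x_1,x_2]$ thus has absolute value at most $16\sigma$.

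Both $V'+g'$ and $V'-g'$ are nondecreasing, so $|g'(x)-g'(y)|\le|V'(x)-V'(y)|$. Averaging over $y\in[x_1,x_2]$ and using (9),

$$
|g'(x)|\le16\sigma+8+r(x)\le L\,r(x),\qquad L=16\sigma+9 .
$$

Let $X$ have density $\frac12e^{-|x|}$, and let $\Gamma$ be the increasing map for which $\Gamma(X)$ has density $f$. Then $\Gamma'=1/(r\circ\Gamma)$, so $G=g\circ\Gamma$ is $L$-Lipschitz.

The law of $X$ satisfies the Poincaré inequality $\operatorname{Var}\varphi(X)\le4\,\mathbb E\varphi'(X)^2$ for locally Lipschitz $\varphi$ [14]. Taking $\varphi=G^2$ gives

$$
\|g\|_4^4\le\sigma^4+16L^2\sigma^2 .
$$

Hence $\|g\|_4^2\le\sigma(\sigma+4L)=\sigma(65\sigma+36)$, which proves Theorem 1 for $h=1$.

### 5.2 General dimension

We use the localization lemma of Lovász and Simonovits [15, Lemma 2.5].

**Lemma 4.** *Let $f_1,f_2$ be lower semicontinuous integrable functions on $\mathbb R^h$ with positive integrals. There exist $x,y\in\mathbb R^h$ and an affine function $\alpha:[0,1]\to[0,\infty)$ such that*

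$$
\int_0^1\alpha(t)^{h-1}f_i\big((1-t)x+ty\big)\,dt>0,\qquad i=1,2.
$$

Suppose Theorem 1 fails. Then there is $s>\|g\|_2$ with $\|g\|_4^2>b$, where $b=65s(1+s)$.

Choose bounded open convex sets $\Omega_j$ that increase to the interior of $\Omega$ and have their closures in that interior. Set $\chi_j=\min\{1,\,j\operatorname{dist}(\cdot,\Omega_j^c)\}$. These functions are continuous on $\mathbb R^h$ and concave on $\Omega_j$, and they increase to $1$ on the interior of $\Omega$. The functions

$$
f_1=(s^2-g^2)\chi_je^{-V},\qquad f_2=(g^4-b^2)\chi_je^{-V},
$$

extended by zero, are continuous with compact support. By monotone convergence, both have positive integral for large $j$.

Apply Lemma 4, and regard all functions as functions of $t$. On the interior of the interval where $\chi_j\alpha^{h-1}>0$, we obtain a probability density proportional to $e^{-\tilde V}$, where

$$
\tilde V=V-\log\chi_j-\log\alpha^{h-1}.
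$$

Under this density, $\|g\|_2<s$ and $\|g\|_4^2>b$. Both added terms are convex, so $\tilde V\pm g$ are convex. This contradicts Section 5.1 and proves Theorem 1. ∎

## 6 Proof of the lower bounds

In each argument, $\theta_0$ is drawn from a prior, and the returned action is treated as $u_{N+1}$. By conditioning on the leader's random seed, we may assume that its strategy is deterministic.

### 6.1 Information growth in $G_1$

We track the Bayesian Fisher information, as in the van Trees method [16]. Geometric growth of this quantity is also used for a logarithmic lower bound in quantum control [17]. Here the growth rate comes from Hardy's inequality: for $n\ge3$, $u\in\mathbb R^n$ and compactly supported Lipschitz $f$,

$$
\int\frac{f(z)^2}{|z-u|^2}\,dz\le\frac4{(n-2)^2}\int|\nabla f|^2dz. \tag{10}
$$

Draw $z$ from the density proportional to $\prod_i\cos^2(\pi\sqrt n\,z_i/2)$ on $[-n^{-1/2},n^{-1/2}]^n$, and set $w=|z|^2$.

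The response density is then proportional to $e^{-av}$, where $a=\lambda|u-z|^2$. For $a>0$, its mean and variance are

$$
\frac1a-\frac1{e^a-1}\le\frac1a,\qquad \frac1{a^2}-\frac{e^a}{(e^a-1)^2}\le\frac1{a^2}.
$$

The action $u=z$ has cost $\frac12$. Hence $\Delta(u)\ge\frac14$ whenever $\lambda|u-z|^2\ge4$.

The score with respect to $z$ is $-2\lambda(z-u)(v-\mathbb Ev)$. Given $(z,u)$, its squared norm has expectation at most $4|u-z|^{-2}$.

Let $\varpi_t$ be the posterior density of $z$ after $t$ rounds, and let $I_t=\mathbb E|\nabla\log\varpi_t(z)|^2$. Direct integration gives $I_0=\pi^2n^2$. Given $z$, the scores are martingale differences, so

$$
I_{t+1}\le I_t+4\,\mathbb E|u_{t+1}-z|^{-2}. \tag{11}
$$

Apply (10) to $\sqrt{\varpi_t}$, conditionally on the first $t$ rounds. This gives

$$
\mathbb E|u_{t+1}-z|^{-2}\le\frac{I_t}{(n-2)^2}. \tag{12}
$$

By Markov's inequality and $n/(n-2)\le3$,

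$$
\mathbb P\big(\Delta(u_{t+1})<\tfrac14\big)\le\frac{4I_t}{\lambda(n-2)^2}\le\frac{360}\lambda\,\frac{I_t}{I_0}. \tag{13}
$$

Since $n-2\ge m/4$, (11) and (12) imply $I_t\le I_0e^{64t/m^2}$. Therefore, if $\lambda\ge720^2$,

$$
\mathbb P\big(\Delta(u_{t+1})\ge\tfrac14\big)\ge\tfrac12\qquad\text{for all }t\le\frac{m^2\log\lambda}{128}. \tag{14}
$$

### 6.2 Proof of Theorem 5

In $G_2$ we use the standard hypercube argument [13, Chapter 24]. Fix $\beta\in(0,1]$, and let $\theta_0=\beta\omega/\lambda$ with $\omega$ uniform on $\{-1,1\}^m$.

The response density is proportional to $e^{av}$, where $a=\beta u^\top\omega/m\in[-1,1]$. For all such $a$ it is at least $1/e$, so its variance lies in $[1/33,1/4]$. This variance is the derivative of the mean with respect to $a$. If $f(u)$ is the fraction of coordinates in which $u$ and $\omega$ differ, then $\Delta(u)\ge2\beta f(u)/33$.

Flipping one coordinate of $\omega$ changes $a$ by $2\beta/m$. The Kullback–Leibler divergence per round is therefore at most $\beta^2/(2m^2)$. For $t\le m^2/(25\beta^2)$, the chain rule and Pinsker's inequality bound the total variation distance between the two histories by $1/10$. Thus $\mathbb Ef(u_{t+1})\ge0.45$, which implies $\mathbb P(f(u_{t+1})\ge\frac16)\ge\frac13$. Hence

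$$
\mathbb P\big(\Delta(u_{t+1})\ge\beta/100\big)\ge\tfrac13\qquad\text{for all }t\le\frac{m^2}{25\beta^2}. \tag{15}
$$

Taking $\beta=200\varepsilon$ in (15) gives $N\ge cm^2/\varepsilon^2$. Taking $\beta=\min\{1,m/(5\sqrt T)\}$ gives $\sup_{\theta_0}R_T\ge c\min\{T,m\sqrt T\}$. These two bounds prove the theorem when $\lambda<720^2$.

For $\lambda\ge720^2$, (14) gives $N\ge cm^2\log\Lambda$ and $\sup_{\theta_0}R_T\ge c\min\{T,m^2\log\Lambda\}$ in $G_1$. In each part, choose the game with the larger bound. ∎

### 6.3 Proof of Theorem 6

(1) Use the prior of Section 6.1. Passive queries are independent of $z$, so (10) applied to the prior gives $\mathbb E|u_t-z|^{-2}\le I_0/(n-2)^2$ for $t\le N$. By (11), the information now grows only linearly:

$$
I_N\le I_0(1+64N/m^2).
$$

Under the stated conditions, the right side of (13) at $t=N$ is at most $\frac14+\frac14$.

(2)–(4) Draw $z$ uniformly from $\mathbb B^n$. Set $w=|z|^2-\frac18$ in (2) and (3), and $w=|z|^2$ in (4). In every case, the action $u=z$ has cost at most $\frac12$.

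Call $u$ *far* if $|u-z|\ge\frac12$. A far action has cost at least $1-\eta$, and its response law is within total variation distance $\eta$ of a fixed law $P$:

| Case | $P$ | $\eta$ |
|---|---|---|
| (2) | point mass at $0$ | $0$ |
| (3) | point mass at $0$ | $e^{-\lambda/8}$ |
| (4) | uniform on $[0,\frac12]$ | $8/\lambda$ |

Run the strategy on independent responses drawn from $P$. The resulting $N+1$ actions are independent of $z$, so all are far except with probability at most $(N+1)2^{-n}\le\frac14$.

Couple this run with the true one, round by round. The probability that the runs first separate at a far action is at most $N\eta\le\frac14$. Thus the true returned action is far with probability at least $\frac12$. Its gap is then at least $\frac12-\eta\ge\frac14$. ∎

## 7 Examples

**Quadratic games.** Let $U^F=\mathbb R^h$ and

$$
J^F=\tfrac12v^\top Q(\theta)v+v^\top R(\theta)u,
$$

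with $Q$ and $R$ affine in $\theta$. This includes the parametrization simulated in [1], and it also allows the coupling $R$ to be unknown. Suppose $\alpha I\preceq Q(\theta)\preceq I$ for some $\alpha>0$, and $|R(\theta)u|\le1$. Case (b) holds with $k=2$. The variance formula for Gaussian quadratic forms gives

$$
D(\Theta,U^L)^2\le\frac h{2\alpha^2}+\frac{9\lambda}{\alpha^3}.
$$

With $J^L$ normalized as in Assumption 3, Theorem 4 yields

$$
R_T\le C\Big(m\sqrt T+m^2\log\frac{mh(1+\lambda)}\alpha\Big).
$$

The leader's expected cost need not be convex or have a unique minimizer.

**Constrained inverse optimal control.** Let $v$ be the follower's input sequence to a linear system, restricted to a convex body. Let $J^F=\sum_i\theta_i\phi_i(v,u)$ with $\theta\in[\alpha,1]^m$ and $0<\alpha\le\frac12$. Each $\phi_i$ is a continuous trajectory cost with values in $[0,1]$ that is convex in $v$, such as a norm or a hinge penalty. Case (a) holds with $\gamma=\alpha$, and one can take $\Lambda=\max\{2,\lambda m\}$. The bounds do not depend on the state dimension, the length of the trajectory or the number of constraints.

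## 8 Conclusion

We have determined the finite-time complexity of active inverse methods against convex quantal-response followers. The orders are exact for polynomial features and hold up to a factor $\log m$ under a convexity margin. Rationality costs an active leader an additive $m^2\log\lambda$ interactions, whereas it can cost a passive leader $m^2\lambda$.

The results count interactions only: the designs may be hard to compute for a general $U^L$, and our constants are large. They also rely on exact observation of the follower's small deviations from its best response. The effect of observation noise remains open.
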